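# On Temporal Aggregators and the Cycles of Finite-State Value Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies value iteration for deterministic programs with $n$ states, when the aggregator is only assumed to be non-decreasing in the future payoff. No discounting, continuity or transversality is imposed. From horizon $10n^2$ on, along each residue class modulo $\mathrm{lcm}(1,\dots,n)$, the value at each state changes direction at most once, from falling to rising. The quadratic order of this threshold is optimal. In particular, value iteration always approaches a periodic sequence in the extended real line. The limit is given by a turnpike formula, and its possible periods are determined exactly.

**Keywords:** Dynamic Programming, Temporal Aggregators, Value Iteration, Cyclicity, Turnpike.
**JEL Classification:** C61, C62, D90.

**Contents**

1. Introduction
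2. Aggregators and finite-horizon programs
3. Value iteration
4. Limit cycles

Appendices A–H: Proofs

## 1. Introduction

The usual way to solve a dynamic program is to apply the Bellman operator $B$ repeatedly to an initial function $f$. Bich, Drugeon and Morhaim [6] study this procedure when the primitive is a temporal aggregator $A(z,v)$, which combines a current action $z$ with a future payoff $v$ and may be discontinuous. Under transversality and a weak continuity condition, they recover the value function from suitable $f$ as the *upper* limit of $B^tf$.

Their result suggests a question. If monotonicity of the aggregator is all that is assumed, what can the sequence $B^tf$ do? The aggregator may shrink differences in future payoffs at some levels and magnify them at others, so one might expect irregular behavior. Indeed, two states suffice for chaos if an opponent also moves, and three suffice for an irrational rotation if transitions are random (Section 3.4). We show that a deterministic program with finitely many states and one decision maker never behaves in this way.

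Three lines of work bear on the question. The first gives conditions for convergence, such as contraction (Denardo [8]), transversality (Kamihigashi [10], and [6]) or long-run discounting (Peng, Stachurski and Yeh [16]). The small-gain theory of max-preserving maps also belongs here: it characterizes convergence of all orbits to zero (see Rüffer [17]).

The second treats the undiscounted additive aggregator, for which $B$ is a max-plus matrix. Its basic result is the cyclicity theorem of Cohen, Dubois, Quadrat and Viot [7]. Nachtigall [12] and Sergeev and Schneider [18] expand the powers of such a matrix into terms that are periodic up to a linear drift. Merlet, Nowak and Sergeev [11] prove that the expansion holds from Wielandt's number $(n-1)^2+1$ on.

The third is nonlinear Perron–Frobenius theory. It proves asymptotic periodicity of bounded orbits under conditions that make the map nonexpansive in some metric (Akian and Gaubert [1]; Akian, Gaubert, Lemmens and Nussbaum [3]). Within this theory, Nussbaum, Scheutzow and Verduyn Lunel [13, 14, 15] determine the periods of the *periodic points* of semilattice homomorphisms.

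Our contribution is a cyclicity theorem for every monotone aggregator on a deterministic technology with $n$ states. To our knowledge, even asymptotic periodicity is new in this generality. We prove the following.

1. From horizon $10n^2$ on, $B^tf$ is the maximum of at most $2n$ sequences, each monotone along steps of a fixed length $\ell\le n$ (Theorem 3.1). Every orbit therefore approaches a periodic sequence, possibly with infinite entries (Theorem 3.2).
2. A quadratic threshold is necessary. For comparisons with sufficiently long horizons, the exact threshold is $n(n-1)$, which exceeds Wielandt's number when $n\ge3$ (Theorem 3.3).
3. The limit is the best payoff obtainable by spending all but finitely many dates on a single cycle of states (Theorem 4.1).
4. The possible periods of the limit are exactly those found in [13, 14] (Theorem 4.2).

The max-plus proofs use the fact that a cycle has the same weight wherever it is inserted, so that a best cycle can replace the others. Aggregators do not commute, and the effect of a cycle depends on everything that follows it. We show instead that a route can always be either lengthened or shortened without loss. The main work is to shorten it by a prescribed amount while keeping its moves in order.

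Section 2 presents the model and these two tools. Section 3 describes the orbits of the Bellman operator, and Section 4 describes their limits. The proofs are collected in the appendices.

## 2. Aggregators and finite-horizon programs

### 2.1 The basic assumptions

Let $\overline{\mathbf R}=[-\infty,+\infty]$, with its usual compact topology. As in [6], a *model* is a triple $(A,\Gamma,\Omega)$. Here $A:Z\times\overline{\mathbf R}\to\overline{\mathbf R}$ is an aggregator on an arbitrary action set $Z$. The nonempty set $\Gamma(x)\subset X$ contains the states that can follow $x$, and the nonempty set $\Omega(x,y)\subset Z$ contains the actions compatible with a move from $x$ to $y\in\Gamma(x)$.

Except in the counterexamples of Section 3.4, two assumptions are always in force.

**Assumption IM.** [Increasing Monotonicity] For each $z\in Z$, the map $A(z,\cdot)$ is non-decreasing.

**Assumption F.** [Finiteness] The state space $X$ has $n<\infty$ elements.

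The Bellman operator on $\overline{\mathbf R}^X$ is

$$Bf(x)=\max_{y\in\Gamma(x)}a_{xy}(f(y)),\qquad\text{where}\quad a_{xy}(v)=\sup_{z\in\Omega(x,y)}A(z,v).\tag{2.1}$$

The maps $a_{xy}$ are non-decreasing. Conversely, every family of non-decreasing maps arises in this way, with $\Omega(x,y)=\{(x,y)\}$. Examples will often be specified by these maps.

### 2.2 Routes, cycles and reductions

**Definition 2.1.** A *route* of length $|W|=s\ge0$ is a sequence $W=(x_0,\dots,x_s)$ with $x_{i+1}\in\Gamma(x_i)$. Its *moves* are the pairs $(x_i,x_{i+1})$. A *loop* based at $x$ is a route of positive length from $x$ to $x$. A *cycle* is a loop in which no state is repeated, apart from the endpoints.

Let $\Lambda$ be the set of lengths of the cycles of $\Gamma$, and put

$$c=\max\Lambda\le n,\qquad L=\mathrm{lcm}\,\Lambda,\qquad N=10nc\le10n^2.$$

These numbers do not depend on the aggregator.

Concatenation of routes is written as a product. Let $a_W=a_{x_0x_1}\circ\dots\circ a_{x_{s-1}x_s}$, which is the identity if $s=0$. Given $f\in\overline{\mathbf R}^X$, the *payoff* of $W$ is $\pi(W)=a_W(f(x_s))$. Non-decreasing maps commute with finite maxima, so

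$$B^sf(x)=\max\{\pi(W):\ W\text{ starts at }x,\ |W|=s\}.\tag{2.2}$$

A route attaining this maximum is called *optimal*. When the suprema in (2.1) are attained, $B^sf$ is the value of the $s$-period program with terminal payoff $f$.

**Definition 2.2.** A *reduction* of $W$ is a route with the same endpoints whose moves form a subsequence of the moves of $W$.

Deleting non-overlapping loops produces a reduction, and a reduction of a reduction is a reduction.

### 2.3 Lengthening versus shortening

The first tool is the source of all our payoff comparisons.

**Proposition 2.1.** *For every $f$, each route $W$ has at least one of the following properties.*

*(i) There are a factorization $W=PQ$ and a cycle $C$, based at the endpoint of $P$, such that $\pi(PC^kQ)$ is non-decreasing in $k\ge0$.*

*(ii) Every reduction of $W$ has payoff at least $\pi(W)$.*

To use property (ii), we need to know which lengths the reductions can have. This rests on a fact about integers.

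**Lemma 2.1.** *Every list of $9c$ integers from $\{1,\dots,c\}$ has a term $\ell$ with the following property: for each $m\in\{0,\dots,c\}$, some $m$ terms of the list have sum $m\ell$.*

**Proposition 2.2.** *For every route $W$ of length $s\ge N$, there is $\ell\in\Lambda$ such that $W$ has a reduction of length $t$ whenever $N\le t\le s$ and $t\equiv s\pmod\ell$.*

## 3. Value iteration

### 3.1 An expansion of the iterates

The next statement extends the max-plus expansions of [11, 12, 18] to all monotone aggregators, with a larger constant in the threshold. Monotone terms take the place of terms with linear drift.

**Theorem 3.1.** *Assume IM and F, and let $f\in\overline{\mathbf R}^X$. For each $x\in X$ and $s\ge N$, there is $\ell\in\Lambda$ such that at least one of the following holds:*

*(i) $B^tf(x)\ge B^sf(x)$ for all $t\ge s$ with $t\equiv s\pmod\ell$;*

*(ii) $B^tf(x)\ge B^sf(x)$ for all $t\in[N,s]$ with $t\equiv s\pmod\ell$.*

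*Consequently, there are functions $G^\ell_t,D^\ell_t\in\overline{\mathbf R}^X$ such that, for all $t\ge N$,*

$$B^tf=\max_{\ell\in\Lambda}\max\{G_t^\ell,D_t^\ell\},\qquad G^\ell_{t+\ell}\ge G^\ell_t,\qquad D^\ell_{t+\ell}\le D^\ell_t.$$

### 3.2 The cyclicity result

**Theorem 3.2.** *Assume IM and F, and let $f\in\overline{\mathbf R}^X$. If $r<s<t$ are congruent modulo $L$ and $r\ge N$, then*

$$B^sf\le\max\{B^rf,B^tf\}.\tag{3.1}$$

*For each $x$ and $r\ge N$, the sequence $(B^{r+kL}f(x))_{k\ge0}$ is therefore either monotone, or first non-increasing and then non-decreasing. In particular, the limits*

$$u_r=\lim_{k\to\infty}B^{r+kL}f$$

*exist in $\overline{\mathbf R}^X$ for all $r\in\mathbf Z$, and $u_{r+L}=u_r$.*

We call $(u_r)$ the *limit cycle* of $f$.

**Remark 3.1.** The date at which the sequence turns cannot be bounded in terms of $n$. A two-state additive model already produces $\max\{-t,t-K\}$, with $K>0$ arbitrary.

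**Remark 3.2.** If $A$ is discontinuous, the limit cycle need not be an orbit of $B$. In the one-state version of [6, Example 4.6], $B^t0$ tends to $1$, while $B1=2$.

**Example 3.1.** (Gradual adjustment) Let $X=\{1,\dots,n\}$ be a grid of capital stocks, with $\Gamma(x)\subset\{x-1,x,x+1\}$. Then $\Lambda\subset\{1,2\}$. For every monotone aggregator, the values at even horizons converge in $\overline{\mathbf R}$, and so do those at odd horizons. At each state, each of the two sequences changes direction at most once after horizon $20n$.

**Example 3.2.** (Max-type difference equations) Consider

$$y_t=\max_{i\in I}g_i(y_{t-i}),\tag{3.2}$$

where $I$ is a finite set of positive integers and the $g_i$ are non-decreasing. Take $X=\{1,\dots,\max I\}$, $\Gamma(1)=I$ and $a_{1i}=g_i$. For $i>1$, take $\Gamma(i)=\{i-1\}$ and let $a_{i,i-1}$ be the identity. Then $B$ sends $(y_t,y_{t-1},\dots)$ to $(y_{t+1},y_t,\dots)$, and $\Lambda=I$.

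Every solution of (3.2) is thus eventually monotone on each residue class modulo $\mathrm{lcm}\,I$. For equations of this kind under contraction hypotheses, see Berry and Sauer [5].

### 3.3 On the threshold

For $A(z,v)=u(z)+v$ with finitely many actions and real rewards, [11, Corollary 4.3] expresses $B^tf(x)$ as a maximum of affine functions of $t$ on each residue class modulo $L$, for $t\ge(n-1)^2+1$. In that case (3.1) holds from Wielandt's number on. General aggregators need longer.

**Theorem 3.3.** *Assume IM and F.*

1. *Inequality (3.1) holds whenever $r<s<t$ are congruent modulo $L$, $r\ge n(n-1)$ and $s\ge11n^6$.*
2. *Let $n\ge2$ and $r=n(n-1)-1$, and let $s>r$ satisfy $s\equiv r\pmod n$. There are an $n$-state model with $L=n$ and a continuous real-valued aggregator, a real-valued $f$, and a state $x$, such that*
$$B^sf(x)>\max\{B^rf(x),B^tf(x)\}\qquad\text{for all }t>s.$$

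Thus $n(n-1)$ is the exact worst-case threshold when the middle horizon is long. For large $n$, the condition on $s$ is automatic along residue classes modulo $\mathrm{lcm}(1,\dots,n)$, since this number grows exponentially. Without the condition on $s$, we have only located the worst-case threshold between $n(n-1)$ and $10n^2$.

### 3.4 Opponents, chance and infinite state spaces

Each of these three extensions destroys asymptotic periodicity, even for an affine aggregator.

**Example 3.3.** (An opponent) Let $X=\{1,2\}$ and $A(z,v)=z+2v$. In state 1, the action is $0$ and a minimizer chooses the next state. In state 2, the action is $-1$ and a maximizer chooses it. The operator is

$$(v_1,v_2)\mapsto\big(2\min\{v_1,v_2\},\ 2\max\{v_1,v_2\}-1\big).$$

For $\theta\in[0,1]$, it sends $(\theta,1-\theta)$ to $(\theta',1-\theta')$, where $\theta'=\min\{2\theta,2-2\theta\}$. This is the chaotic tent map.

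**Example 3.4.** (Chance; compare the rotation example in [2]) On $X=\mathbf Z/3\mathbf Z$, let the state stay put with probability $8/11$ and advance with probability $3/11$. Apply $A(z,v)=11v/7$ to the expected future payoff. The resulting linear operator has the eigenvalue $\lambda=(8+3e^{2\pi i/3})/7$, of modulus one. Since $\lambda+\bar\lambda=13/7$ is not an algebraic integer, $\lambda$ is not a root of unity. Every nonzero real $f$ with zero sum has an orbit that is dense in a circle.

**Example 3.5.** (Countably many states) If $X=\mathbf N$, $\Gamma(x)=\{x+1\}$ and $A(z,v)=v$, then $B^tf(0)=f(t)$ is an arbitrary sequence.

## 4. Limit cycles

### 4.1 A turnpike formula

A *turnpike* from $x$ is a triple $(P,C,Q)$, where $C$ is a cycle, $P$ is a route from $x$ to the base of $C$, and $Q$ is a route starting at that base. Orbits of the non-decreasing map $a_C$ are monotone. Hence $\pi(PC^kQ)=a_P(a_C^k(\pi(Q)))$ is monotone in $k$ and has a limit.

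**Theorem 4.1.** *Assume IM and F. For every $f$, $x$ and $r$,*

$$u_r(x)=\sup\ \lim_{k\to\infty}\pi(PC^kQ),$$

*where the supremum is over the turnpikes from $x$ with $|P|+|Q|\equiv r\pmod{|C|}$.*

In particular, any payoff below $u_r(x)$ is exceeded by one fixed turnpike at all large horizons congruent to $r$ modulo $L$. For the additive turnpike theory, see Akian, Gaubert and Walsh [4, Section 7].

### 4.2 The possible periods

Write $\vee$ for the coordinatewise maximum.

**Definition 4.1.** Consider the finite sets $S\subset\mathbf R^n$ closed under $\vee$, and the maps $h:S\to S$ with $h(v\vee w)=h(v)\vee h(w)$. Let $\mathcal Q(n)$ be the set of least periods of the periodic points of all such maps.

Up to a change of sign, this is the set studied in [13, 14]. It is described there by the combinatorics of "admissible arrays" and tabulated for $n\le50$. Nussbaum and Verduyn Lunel [15] prove that $\log\max\mathcal Q(n)\sim\sqrt{n\log n}$. Our proof uses only Definition 4.1.

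**Theorem 4.2.** *The least periods of the limit cycles of $n$-state models satisfying IM are exactly the elements of $\mathcal Q(n)$. Each is realized by a real-valued periodic orbit of a model with finitely many actions and a continuous aggregator.*

**Example 4.1.** In the undiscounted additive case, the period of a real periodic orbit is the order of a permutation of $X$ (see [1]). This fails for general aggregators. Let $y_t=2$ if $6\mid t$, let $y_t=0$ if $t\equiv3\pmod4$, and let $y_t=1$ otherwise. Then

$$y_t=\max\big\{\min\{y_{t-4},1\},\ 2y_{t-6}-2\big\}.$$

By Example 3.2, this is an orbit of period 12 in a six-state model. No permutation of six elements has order 12.

### 4.3 Upper and lower values

We return to the optimistic and pessimistic payoffs of [6]. A *plan* from $x_0$ is a sequence $(z_t,x_{t+1})_{t\ge0}$ with $x_{t+1}\in\Gamma(x_t)$ and $z_t\in\Omega(x_t,x_{t+1})$. Write $A^T(z,v)=A(z_0,A(z_1,\dots,A(z_{T-1},v)\dots))$. For a terminal function $g$, define

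$$\overline v_g(x_0)=\sup_{\text{plans}}\ \limsup_{T\to\infty}A^T(z,g(x_T)),\qquad \underline v_g(x_0)=\sup_{\text{plans}}\ \liminf_{T\to\infty}A^T(z,g(x_T)).$$

The two values of [6] correspond to $g=0$.

**Proposition 4.1.** *In addition to IM and F, assume that each $a_{xy}$ is continuous on $\overline{\mathbf R}$ and that the suprema in (2.1) are attained. Given $f$, let $g=\lim_kB^{kL}f$. Then*

$$\underline v_g\le\liminf_{t\to\infty}B^tf\le\limsup_{t\to\infty}B^tf=\overline v_g.$$

*The function $\overline v_g$ solves the Bellman equation, and is attained from each state by an eventually periodic plan. Moreover, $B^tf$ converges if and only if $\underline v_g=\overline v_g$.*

Under these assumptions, the upper limit used in [6, Theorem 4.2] remains an optimistic value when transversality fails, provided the terminal payoff $0$ is replaced by $g$.

## A. Proof of Proposition 2.1

We first record three elementary facts used throughout the appendices. Their use for removing loops is standard in max-plus theory; see Hartmann and Arguelles [9], and [11].

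**(F1)** Any $n$ consecutive moves contain a stretch that is a cycle. Indeed, some state is repeated, and a shortest loop is a cycle.

**(F2)** Among any $\ell$ integers, some nonempty subfamily has a sum divisible by $\ell$. Indeed, two of the $\ell+1$ partial sums are congruent.

**(F3)** Given $\ell\ge1$, one can delete from any route non-overlapping loops, of lengths divisible by $\ell$, so that the pairs (state, date modulo $\ell$) along the remaining route are distinct. To do so, jump from the current pair to its last occurrence, make one move, and repeat. The remaining route has length at most $n\ell-1$. For $\ell=1$, it has no repeated state.

Now let $W=(x_0,\dots,x_s)$. Define its continuation payoffs by $b_s=f(x_s)$ and $b_i=a_{x_ix_{i+1}}(b_{i+1})$, so that $b_0=\pi(W)$. Call an interval of dates $[p,q]$ *ordered* if

$$b_i\le b_j\quad\text{whenever }p\le i\le j\le q\text{ and }x_i=x_j.$$

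**Step 1.** *If $[p,q]$ is ordered, every reduction $R$ of $(x_p,\dots,x_q)$ satisfies $a_R(b_q)\ge b_p$.*

Let $R$ use the moves starting at dates $i_1<\dots<i_m$, and put $i_{m+1}=q$. We show by backward induction that applying the moves at $i_k,\dots,i_m$ to $b_q$ gives at least $b_{i_k}$. This is trivial for $k=m+1$.

For $k\le m$, the dates $i_k+1\le i_{k+1}$ carry the same state, so $b_{i_{k+1}}\ge b_{i_k+1}$. Applying the non-decreasing map of the move at $i_k$ completes the induction. Finally, $x_{i_1}=x_p$ gives $b_{i_1}\ge b_p$.

In particular, (ii) holds if $[0,s]$ is ordered.

**Step 2.** Suppose that $[0,s]$ is not ordered. Choose $i<j$ with $x_i=x_j$ and $b_i>b_j$, and with $j-i$ minimal. Then $[i+1,j]$ is ordered. By (F3), the route $(x_{i+1},\dots,x_j)$ has a reduction $R$ with no repeated state. Thus $C=(x_i,x_{i+1})R$ is a cycle based at $x_j$, and Step 1 gives

$$a_C(b_j)\ge a_{x_ix_{i+1}}(b_{i+1})=b_i>b_j.$$

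Hence $a_C^k(b_j)$ is non-decreasing in $k$. Splitting $W=PQ$ at date $j$, we get $\pi(PC^kQ)=a_P(a_C^k(b_j))$, which proves (i). QED

## B. Proof of Lemma 2.1

Sort the list as $d_1\le\dots\le d_k$, with $k=9c$.

**Step 1.** *There is an index $i$, with at least $\lfloor3c/2\rfloor$ indices on each side, such that*

$$3|d_j-d_i|<|j-i|\qquad\text{for all }j\ne i.\tag{B.1}$$

We use a discrete form of Riesz's rising sun argument. Put $h_j=3d_j-j$. Then $h_{j+1}\ge h_j-1$, and the interval $[h_k,h_1]$ contains at least $k-3(c-1)$ integers.

For each such integer $\lambda$, the last index $i$ with $h_i\ge\lambda$ satisfies $h_i=\lambda$, and $h_j<h_i$ for all $j>i$. Likewise, the first index $i$ with $h_i\le\lambda$ satisfies $h_i=\lambda$, and $h_j>h_i$ for all $j<i$.

These two properties are the two halves of (B.1). Distinct values of $\lambda$ give distinct indices, so each half fails for at most $3(c-1)$ indices. If we also exclude the first and last $\lfloor3c/2\rfloor$ indices, we exclude at most $9c-6<k$ in total. Any remaining index will do. Set $\ell=d_i$.

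**Step 2.** *Two lists, each of $E\ge1$ integers from $\{1,\dots,E\}$, have nonempty sublists with equal sums.*

This is a classical pigeonhole fact. Let $\alpha_0,\dots,\alpha_E$ and $\beta_0,\dots,\beta_E$ be the partial sums, starting from zero, and assume by symmetry that $\alpha_E\le\beta_E$. For each $p$, let $q(p)$ be the least index with $\beta_{q(p)}\ge\alpha_p$. The $E+1$ differences $\beta_{q(p)}-\alpha_p$ lie in $\{0,\dots,E-1\}$, so two coincide, say for $p<p'$. Then $\beta_{q(p')}-\beta_{q(p)}=\alpha_{p'}-\alpha_p>0$.

**Step 3.** Call a set $J$ of indices *balanced* if $\sum_{j\in J}(d_j-\ell)=0$. We construct a set $U\ni i$ with $|U|\ge c$ that has balanced subsets of every size from $0$ to $|U|$. This will prove the lemma.

Start from $U=\{i\}$. Suppose that $U$ has balanced subsets of all sizes up to $m=|U|<c$, and put $E=\lceil m/2\rceil$. Then

$$m-1+E\le\lfloor3c/2\rfloor\qquad\text{and}\qquad m-1+E<3E.$$

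On each side of $i$, the nearest $m-1+E$ indices include $E$ that lie outside $U$. By (B.1), all of these satisfy $|d_j-\ell|<E$.

If one of them has $d_j=\ell$, let $J=\{j\}$. Otherwise, apply Step 2 to the $E$ numbers $d_j-\ell$ on the right and the $E$ numbers $\ell-d_j$ on the left. In both cases we obtain a balanced set $J$, disjoint from $U$, with

$$1\le|J|\le2E\le m+1.$$

The set $U\cup J$ has balanced subsets of sizes $0,\dots,m$ and of sizes $|J|,\dots,|J|+m$. These two ranges leave no gap. Replace $U$ by $U\cup J$ and repeat until $|U|\ge c$. QED

## C. Proof of Proposition 2.2

Write $W=HT_0$ with $|H|=9nc$. We use $H$ for fine adjustments of the length and $T_0$ for coarse ones.

Cut $H$ into $9c$ blocks of $n$ moves, and choose a cycle in each block by (F1). Apply Lemma 2.1 to their lengths. This gives $\ell\in\Lambda$ such that $H$ has reductions of all the lengths $9nc-m\ell$, for $0\le m\le c$.

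As long as $|T_j|\ge n\ell$, the route $T_j$ contains $\ell$ non-overlapping cycles, by (F1). By (F2), some nonempty subfamily has total length divisible by $\ell$, and this total is at most $c\ell$. Delete that subfamily to obtain $T_{j+1}$. The process stops at a route $T_J$ with $|T_J|<n\ell\le nc$.

Thus $W$ has reductions of all the lengths

$$9nc+|T_j|-m\ell,\qquad0\le j\le J,\quad0\le m\le c.$$

Consecutive values of $|T_j|$ differ by a multiple of $\ell$ that is at most $c\ell$. The displayed lengths therefore include every integer congruent to $s$ modulo $\ell$ between $9nc+|T_J|$ and $s$. Since $9nc+|T_J|<N$, the result follows. QED

## D. Proofs of Theorems 3.1 and 3.2

**Theorem 3.1.** Take an optimal route $W$ of length $s$ from $x$. If it has property (i) of Proposition 2.1, then (2.2) gives alternative (i), with $\ell=|C|$. If it has property (ii), then Proposition 2.2 and (2.2) give alternative (ii).

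For $t\ge N$, define pointwise

$$G_t^\ell=\inf_{k\ge0}B^{t+k\ell}f,\qquad D_t^\ell=\min\{B^{t-k\ell}f:\ k\ge0,\ t-k\ell\ge N\}.$$

These functions have the stated monotonicity and are at most $B^tf$. At each state, the alternative just proved says that one of them equals $B^tf$. QED

**Theorem 3.2.** Every $\ell\in\Lambda$ divides $L$, so (3.1) follows from Theorem 3.1.

Put $\alpha_k=B^{r+kL}f(x)$. If this sequence is not non-increasing, let $i$ be the first index with $\alpha_i<\alpha_{i+1}$. Whenever $j>i$ and $\alpha_j>\alpha_i$, the inequality $\alpha_j\le\max\{\alpha_i,\alpha_{j+1}\}$ forces $\alpha_{j+1}\ge\alpha_j>\alpha_i$. By induction, the sequence is non-decreasing from $i$ on. In all cases it is eventually monotone, so it converges in $\overline{\mathbf R}$. QED

## E. Proof of Theorem 3.3

**Part 1.** By Theorem 3.2, we may assume $r<10n^2$. Let $W$ be an optimal route of length $s$ from $x$. If it has property (i) of Proposition 2.1, then $B^tf(x)\ge B^sf(x)$. Otherwise it has property (ii), and it suffices to find a reduction of $W$ of length $r$.

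Put $M=11n^2$. Since $s\ge Mn^4$, (F1) provides $Mn^3$ non-overlapping cycles in $W$. Classify them by their base, their length, and their starting date modulo their length. There are at most $n^3$ classes, so one class contains $M$ cycles $C_1,\dots,C_M$, listed in order of occurrence. Let $\ell$ be their common length.

The stretches between them are empty or are loops of length divisible by $\ell$. Deleting these stretches gives a reduction

$$PC_1\cdots C_MQ,\qquad|P|+|Q|\equiv s\equiv r\pmod\ell.\tag{E.1}$$

*First case: $\ell\le n-1$.* Replace $P$ and $Q$ by reductions that minimize $|P|+|Q|$ subject to the congruence in (E.1).

Suppose that a state occurs at least $\ell+2$ times in total in the two lists $P$ and $Q$. Its consecutive occurrences within $P$ and within $Q$ then delimit at least $\ell$ non-overlapping loops. By (F2), some of these can be deleted without changing the congruence, which contradicts minimality.

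The two lists have $|P|+|Q|+2$ entries, so

$$|P|+|Q|\le n(\ell+1)-2=(n-1)(\ell+1)+\ell-1<n(n-1)+\ell\le r+\ell.$$

With (E.1), this gives $r=|P|+|Q|+m\ell$ for some $0\le m<M$. The route $PC_1\cdots C_mQ$ has length $r$.

*Second case: $\ell=n$.* Apply (F3) to $PQ$. This gives a route $R$ with $|R|\equiv r\pmod n$ and $|R|\le n^2-1<r+n$. Hence $r=|R|+mn$ for some $0\le m<10n$. If $m=0$ we are done. If the junction of $P$ and $Q$ is not strictly inside a deleted loop, reinsert $C_1\cdots C_m$ at the junction.

Otherwise, let $y$ be the base of the deleted loop that contains the junction. Each $C_i$ has length $n$ and therefore visits $y$. At least $M/n=11n$ of them visit $y$ at the same position. Take $m+1$ of these, in order, and split them at $y$ as $E_0F_0,\dots,E_mF_m$. Then

$$(F_0E_1)(F_1E_2)\cdots(F_{m-1}E_m)$$

is a loop based at $y$, of length $mn$, whose moves form a subsequence of those of $C_1\cdots C_M$. Insert it in $R$ in place of the deleted loop. The moves before it come from $P$, and those after it come from $Q$. The result is thus a reduction of $W$ of length $r$.

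**Part 2.** Let $X=\mathbf Z/n\mathbf Z$ and $\Gamma(x)=\{x,x+1\}$, so that $L=n$. Write $\mathsf a$ for a move that advances and $\mathsf w$ for a move that waits. We have $s=n^2-1+kn$ for some $k\ge0$. Let $W=(x_0,\dots,x_s)$ be the route from $0$ to $0$ with moves

$$(\mathsf a^{n-1}\mathsf w)^{n-1}\,\mathsf a^{n-1+kn}.$$

It waits once at each of the states $-1,-2,\dots,-(n-1)$, in this order.

*The route $W$ has no reduction of length $r$.* In any reduction, the number of advances is divisible by $n$. A reduction of length congruent to $-1$ must therefore keep all $n-1$ waits. It then passes through $0,-1,\dots,-(n-1),0$ in this order, and each of the $n$ legs takes at least $n-1$ advances. Its length is at least $n^2-1>r$.

For integers $j\in[-1,s]$, define

$$a_{xy}(j)=\max\big(\{-1\}\cup\{i:\ 0\le i<j,\ (x_i,x_{i+1})=(x,y)\}\big).$$

Extend these non-decreasing maps by linear interpolation, and by constants outside $[-1,s]$. Put $f(0)=s$, and $f=-1$ elsewhere.

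Every route has an integer payoff of at least $-1$, and $\pi(W)=0$. Consider a route from $0$ with nonnegative payoff. Since $a_{xy}(-1)=-1$, all its continuation payoffs are nonnegative. So it ends at $0$, and its continuation payoffs before the last date are strictly increasing dates at which $W$ makes the same moves. It is therefore a reduction of $W$.

There is no reduction of length $r$, and none of length $t>s$. Hence $B^rf(0)=B^tf(0)=-1$, whereas $B^sf(0)\ge0$. QED

## F. Proof of Theorem 4.1

Let $\sigma$ be the supremum in the statement. For each turnpike entering it, $|C|$ divides $L$. So $|PC^kQ|\equiv r\pmod L$ for infinitely many $k$, and (2.2) gives $\sigma\le u_r(x)$.

For the converse, choose an optimal route $W_s$ from $x$ for each horizon $s\equiv r\pmod L$.

*First case: infinitely many $W_s$ have property (i) of Proposition 2.1.* Each of them provides a turnpike with $|P|+|Q|=s$ and limit payoff at least $B^sf(x)$. Letting $s\to\infty$ along these horizons gives $\sigma\ge u_r(x)$.

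*Second case: $W_s$ has property (ii) for all large $s$.* Fix $M\ge1$. There are finitely many cycles. By (F1), for some large $s=s(M)\ge M$, the route $W_s$ contains $M$ non-overlapping occurrences of one cycle $C$, with starting dates congruent modulo $|C|$.

Delete the stretches between these occurrences. Then apply (F3), with $\ell=|C|$, to the part before the first occurrence and to the part after the last. We obtain a reduction $PC^MQ$ with

$$|P|,|Q|<n^2,\qquad|P|+|Q|\equiv r\pmod{|C|},\qquad\pi(PC^MQ)\ge B^{s(M)}f(x).$$

Only finitely many turnpikes satisfy the length bounds, so one of them occurs for infinitely many $M$. Its limit payoff is at least $u_r(x)$. QED

## G. Proof of Theorem 4.2

**Step 1: every period belongs to $\mathcal Q(n)$.** Since $B$ may be discontinuous, we record the side from which each limit is approached.

An eventually monotone sequence $\alpha$ in $\overline{\mathbf R}$ is eventually strictly below its limit, eventually equal to it, or eventually strictly above it. Define its *type* as $\tau(\alpha)=(\lim\alpha,\epsilon)$, with $\epsilon=-1,0,1$ respectively. Order the set $\mathcal T$ of types lexicographically. Then

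$$\tau(\alpha)<\tau(\beta)\iff\text{there is }K\text{ such that }\alpha_j<\beta_k\text{ for all }j,k\ge K.\tag{G.1}$$

The forward implication is immediate. Applied with $\alpha$ and $\beta$ exchanged, it shows that the right side fails when $\tau(\alpha)>\tau(\beta)$. The right side also fails for equal types. This is clear if $\epsilon=0$. If $\epsilon=-1$, fix a large $k$ and let $j\to\infty$. If $\epsilon=1$, fix a large $j$ and let $k\to\infty$.

Let $a$ be non-decreasing. It maps eventually monotone sequences to eventually monotone sequences. By (G.1), $\tau(a(\alpha))<\tau(a(\beta))$ implies $\tau(\alpha)<\tau(\beta)$. Hence $\hat a(\tau(\alpha))=\tau(a(\alpha))$ is a well-defined non-decreasing map on $\mathcal T$.

The termwise maximum of two eventually monotone sequences is eventually monotone and has the larger of their types. For distinct types this follows from (G.1). For equal types, both sequences approach the same limit from the same side.

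Now define $\hat Bv(x)=\max_{y\in\Gamma(x)}\hat a_{xy}(v(y))$ on $\mathcal T^X$. This operator preserves $\vee$. By Theorem 3.2, the sequence $(B^{r+kL}f(x))_k$ has a type $\hat u_r(x)$. The preceding observations give

$$\hat B\hat u_r=\hat u_{r+1},\qquad\hat u_{r+L}=\hat u_r.$$

The maxima of the nonempty subfamilies of $\{\hat u_0,\dots,\hat u_{L-1}\}$ form a finite set that is closed under $\vee$ and $\hat B$. It involves finitely many types, which we may relabel by real numbers in the same order.

Let $q$ be the least period of $(\hat u_r)$. The least period $p$ of $(u_r)$ divides $q$. The point $\hat u_0$ then has least period $p$ under $\hat B^{q/p}$, which preserves $\vee$. Thus $p\in\mathcal Q(n)$.

**Step 2: every element of $\mathcal Q(n)$ occurs.** We use the standard extension argument for semilattice homomorphisms into a chain. Let $S$ and $h$ be as in Definition 4.1, and put $X=\{1,\dots,n\}$ and $\Gamma(x)=X$. For $\lambda$ in the finite set $\{w(y):w\in S\}$, define

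$$a_{xy}(\lambda)=\min\{h(w)(x):\ w\in S,\ w(y)\ge\lambda\}.$$

This is non-decreasing in $\lambda$. Extend it to $\overline{\mathbf R}$ by linear interpolation and by constants.

Fix $v\in S$ and $x\in X$. Taking $w=v$ in the minimum gives $Bv(x)\le h(v)(x)$. For each $y$, let $w_y$ attain the minimum defining $a_{xy}(v(y))$. Then $v\le\bigvee_yw_y$. Since $h$ preserves $\vee$, it preserves the order, and

$$h(v)(x)\le\max_yh(w_y)(x)=Bv(x).$$

So $B=h$ on $S$, and every periodic orbit of $h$ is a periodic orbit of $B$. QED

## H. Proof of Proposition 4.1

Continuity gives $Bu_r=u_{r+1}$. Since $g=u_0$, we have $B^Tg=u_T$. Every plan from $x_0$ therefore satisfies $A^T(z,g(x_T))\le u_T(x_0)$, and

$$\underline v_g\le\min_ru_r=\liminf_tB^tf,\qquad\overline v_g\le\max_ru_r=\limsup_tB^tf.$$

Fix $r$. At each date $t$, choose a feasible pair $(z_t,x_{t+1})$, depending only on $x_t$ and on $t$ modulo $L$, such that

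$$A(z_t,u_{r-t-1}(x_{t+1}))=u_{r-t}(x_t).$$

This plan is eventually periodic, and it satisfies

$$A^T(z,u_{r-T}(x_T))=u_r(x_0)\qquad\text{for all }T.\tag{H.1}$$

For $T\equiv r\pmod L$, the terminal function in (H.1) is $g$. Choosing $r$ to maximize $u_r(x_0)$ shows that $\overline v_g(x_0)=\max_ru_r(x_0)$ and that the plan attains this value. Since $B$ preserves finite maxima, $B\overline v_g=\max_ru_{r+1}=\overline v_g$.

If $\underline v_g=\overline v_g$, the inequalities above show that $B^tf$ converges. Conversely, if $B^tf$ converges, all the $u_r$ equal $g$. Then (H.1) gives $\underline v_g\ge g=\overline v_g$. QED
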